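# A Short Convergence Proof for the Accelerated Proximal Algorithm with a Correction Term

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Maingé's convergence theorem for the corrected relaxed inertial proximal algorithm (CRIPA), applied to a maximally monotone operator $A$ that has a zero in a real Hilbert space. The proof uses one energy, which is a sum of two squared norms. It decreases eventually, by an inequality obtained from squaring two recursions and adding the results. We recover all the conclusions of the theorem, including the weak convergence of the iterates and the rates $\|x_{n+1}-x_n\|=o(n^{-1})$ and $\|A_\lambda(x_n)\|=o((nk_n)^{-1})$, where $A_\lambda$ is the Yosida regularization and $(k_n)$ governs the proximal indexes. In the notation of the algorithm, the only relations required between the parameters are $a_2>b$ and $a_1>b+a+a_2$, which are weaker than the original ones.

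**Keywords** Monotone inclusion · Accelerated proximal algorithm · Correction term · Lyapunov analysis · Weak convergence

## 1 Introduction

### 1.1 The problem and the algorithm

Throughout, $\mathcal H$ is a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We look for a solution of $0\in Ax$, where

$$A:\mathcal H\to2^{\mathcal H}\ \text{is maximally monotone and}\ S:=A^{-1}(0)\neq\emptyset. \tag{1.1}$$

For $\lambda>0$, we write $J_{\lambda A}=(I+\lambda A)^{-1}$ and $A_\lambda=\lambda^{-1}(I-J_{\lambda A})$. Maingé [8] accelerated the proximal point algorithm by combining momentum, relaxation and a correction term of the type used by Kim [7]. His method depends on constants $\lambda,k_0,b,\bar c>0$ and $a,c,a_1,a_2\ge0$.

**(CRIPA):**

▷ **Step 1** (initialization): Choose $z_{-1},x_{-1},x_0\in\mathcal H$.

▷ **Step 2** (main step): For $n\ge0$, set

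$$z_n=x_n+\theta_n(x_n-x_{n-1})+\gamma_n(z_{n-1}-x_n), \tag{1.2a}$$

$$x_{n+1}=\frac1{1+k_n}z_n+\frac{k_n}{1+k_n}J_{\lambda(1+k_n)A}(z_n), \tag{1.2b}$$

where

$$\theta_n=1-\frac{a_1}{bn+\bar c},\qquad \gamma_n=1-\frac{a_2}{bn+\bar c},\qquad k_{n}=k_{n-1}\Big(1+\frac a{bn+c}\Big)\ \ (n\ge1). \tag{1.3}$$

The main result of [8], its Theorem 1, establishes weak convergence and fast rates for this method. Our aim is to prove that result by a simpler argument.

### 1.2 A brief review of the existing proofs

#### 1.2.1 The original analysis

The proof in [8] uses a one-parameter family of three-term energies, whose increments are computed through a separate four-step identity. One member of the family gives bounds on the velocity. A cross term has to cancel exactly there, which ties $\bar c$ to $c$ when $a>0$. The residual is then estimated through another recursion, under the condition $a_2>2b$. A limiting member of the family finally gives the little-$o$ rates.

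#### 1.2.2 Later analyses of related methods

Rates of the same kind were obtained for the Fast OGDA method by Boţ, Csetnek and Nguyen [5], and for the fast Krasnosel'skiĭ–Mann method by Boţ and Nguyen [6]. Boţ, Chenchene and Fadili [3] gave a simplified treatment, which covers the recursion behind CRIPA for $a=0$ and allows growing parameters in continuous time. In these two settings, the range (1.4) below is already theirs. Their argument uses a family of four-term energies, compares two of its members, and applies an averaging lemma to obtain convergence.

Yuan and Zhang [10] study a proximal method with constant index, written in terms of a moving anchor (see also Tran-Dinh [9]). They use one Lyapunov function and two auxiliary ones, one of which contains the scaled velocity. Recently, Boţ, Chenchene and Hulett [4, Lemma 2.1] used a sum of two squares to control the sum of velocity and residual in continuous time. They pair it with a second, longer energy to estimate the residual itself.

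### 1.3 An overview of the results

We prove all the conclusions of [8, Theorem 1] under (1.1) and

$$a_2>b,\qquad a_1>b+a+a_2. \tag{1.4}$$

The original theorem requires in addition $a_2>2b$ and restrictions on $c$ and $\bar c$. We also strengthen one of its summability estimates.

Our energy is a weighted sum of the squared distance from a moving anchor to a solution and the squared scaled velocity. These ingredients are known: the anchor is that of [10], and both recursions of Lemma 1 have counterparts in [8]. The contribution is the choice of the two weights. It makes the cross terms complete a square, so that a single inequality controls the velocity and the residual together, for constant and growing indexes alike.

### 1.4 Organization of the paper

Section 2 rewrites the algorithm and proves the energy inequality. Section 3 derives the estimates and states the main theorem, whose proof is concluded in the Appendix. Section 4 gives a consequence for convex minimization.

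**Remark 1** We write $\dot x_n=x_n-x_{n-1}$. Dividing $a,b,c,\bar c,a_1,a_2$ by $b$ changes neither (1.3) nor (1.4). We therefore take $b=1$ in Sects. 2 and 3.1, in Remark 2 and in the Appendix.

## 2 Preliminaries on CRIPA

The proof of the main theorem relies on three classical facts, valid under (1.1).

- **(F1)** The operator $A_\lambda$ is monotone, vanishes on $S$, and satisfies $A_\lambda(x)\in A(x-\lambda A_\lambda(x))$ for all $x$ [2, Chap. 23].
- **(F2)** If $g_j\in Aw_j$, $w_j\rightharpoonup w$ and $g_j\to0$ strongly, then $w\in S$ [2, Proposition 20.38].
- **(F3)** (Opial's lemma) If $\|x_n-q\|$ converges for each $q\in S$, and every weak sequential cluster point of $(x_n)$ lies in $S$, then $(x_n)$ converges weakly to a point of $S$ [2, Lemma 2.47].

### 2.1 Reformulation as two recursions

Set

$$\alpha=a_1-1,\qquad \beta=a_2-1,\qquad s=a+a_2.$$

Condition (1.4) becomes $\beta>0$ and $\alpha>s$, and it implies $s>0$. For $n\ge1$, define the scalars

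$$t_n=n-1+\bar c,\qquad s_n=a_2+a\,\frac{n+\bar c}{n+c},$$

and the vectors

$$u_n=z_{n-1}-x_n,\qquad h_n=\dot x_n+u_n,\qquad \delta_n=\lambda k_n\big(A_\lambda(x_{n+1})-A_\lambda(x_n)\big).$$

Note that $t_n/n\to1$ and that $t_n(s_n-s)$ is bounded.

**Lemma 1** *Under (1.1), the iterates of CRIPA satisfy, for $n\ge1$,*

$$u_n=\lambda k_{n-1}A_\lambda(x_n), \tag{2.1a}$$

$$t_{n+1}h_{n+1}=t_nh_n-(\alpha\dot x_n+\beta u_n), \tag{2.1b}$$

$$t_{n+1}(\dot x_{n+1}+\delta_n)=t_n\dot x_n-(\alpha\dot x_n+s_nu_n). \tag{2.1c}$$

*Proof* For $n\ge0$, write $z_n=w+\lambda(1+k_n)g$, where $w=J_{\lambda(1+k_n)A}(z_n)$ and $g\in Aw$. Then (1.2b) reads $x_{n+1}=w+\lambda g$. Hence $g=A_\lambda(x_{n+1})$ and $z_n-x_{n+1}=\lambda k_ng$, which proves (2.1a).

By (1.2a), we have $h_{n+1}=z_n-x_n=\theta_n\dot x_n+\gamma_nu_n$. This is (2.1b), because $t_{n+1}\theta_n=t_n-\alpha$ and $t_{n+1}\gamma_n=t_n-\beta$.

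Finally, (2.1a) gives

$$t_{n+1}(u_{n+1}-\delta_n)=t_{n+1}\frac{k_n}{k_{n-1}}u_n=(t_n-\beta+s_n)u_n.$$

Subtracting this from (2.1b) yields (2.1c). □

By (F1) and (2.1a), for every $q\in S$ and $n\ge1$,

$$\langle u_n,x_n-q\rangle\ge0,\qquad\langle\delta_n,\dot x_{n+1}\rangle\ge0. \tag{2.2}$$

### 2.2 An inequality for the Lyapunov analysis

Assume (1.4) and fix $q\in S$. With $y_n=\alpha(x_{n-1}-q)+t_nh_n$, define

$$\mathcal E_n=\frac1{2\beta}\|y_n\|^2+\frac{t_n^2}{2s}\|\dot x_n\|^2,\qquad D_n=\|h_n\|^2+\Big(\frac\alpha s-1\Big)\|\dot x_n\|^2 .$$

Since $\alpha>s$ and $u_n=h_n-\dot x_n$, we have

$$\|\dot x_n\|^2+\|h_n\|^2+\|u_n\|^2=\mathcal O(D_n). \tag{2.3}$$

Here and below, the constants in $\mathcal O(\cdot)$ are independent of $n\ge1$.

**Lemma 2** *Under (1.1) and (1.4), there is a constant $C$ such that, for $n\ge1$,*

$$\mathcal E_{n+1}+(t_n-C)D_n+\alpha\langle u_n,x_n-q\rangle+\frac{t_{n+1}^2}{2s}\|\delta_n\|^2\le\mathcal E_n. \tag{2.4}$$

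*Proof* Recursion (2.1b) says that $y_{n+1}=y_n-\beta u_n$. Square this identity and substitute $y_n=\alpha(x_n-q)+t_nh_n-\alpha\dot x_n$ in the cross term. We get

$$\frac{\|y_{n+1}\|^2-\|y_n\|^2}{2\beta}=-\alpha\langle u_n,x_n-q\rangle-t_n\langle u_n,h_n\rangle+\mathcal O(D_n), \tag{2.5}$$

where the remainder is $\alpha\langle u_n,\dot x_n\rangle+\frac\beta2\|u_n\|^2$.

Next, square (2.1c) and discard the term $\langle\delta_n,\dot x_{n+1}\rangle\ge0$. We get

$$\frac{t_{n+1}^2\big(\|\dot x_{n+1}\|^2+\|\delta_n\|^2\big)-t_n^2\|\dot x_n\|^2}{2s}\le-t_n\Big\langle\dot x_n,\frac\alpha s\dot x_n+u_n\Big\rangle+\mathcal O(D_n), \tag{2.6}$$

where the remainder is $\frac1{2s}\|\alpha\dot x_n+s_nu_n\|^2-\frac{t_n(s_n-s)}s\langle\dot x_n,u_n\rangle$.

Both remainders are $\mathcal O(D_n)$ by (2.3). Adding (2.5) and (2.6) gives (2.4), because

$$\langle u_n,h_n\rangle+\Big\langle\dot x_n,\frac\alpha s\dot x_n+u_n\Big\rangle=\langle u_n+\dot x_n,h_n\rangle+\Big(\frac\alpha s-1\Big)\|\dot x_n\|^2=D_n.\qquad\square$$

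## 3 CRIPA for general monotone operators

### 3.1 Main estimates

**Lemma 3** *Under (1.1) and (1.4), for every $q\in S$, the sequence $(\mathcal E_n)$ converges and*

$$\sum_nnD_n<\infty,\qquad\sum_n\langle u_n,x_n-q\rangle<\infty,\qquad\sum_nn^2\|\delta_n\|^2<\infty. \tag{3.1}$$

*Moreover, $n^2D_n\to0$.*

*Proof* For large $n$ we have $t_n-C\ge n/2$, so all terms in (2.4) are nonnegative by (2.2). Thus $(\mathcal E_n)$ is eventually nonincreasing and converges. Summing (2.4) gives (3.1).

For the last claim we use a standard device (cf. [1]). By (2.3), the square of (2.1b) and inequality (2.6) give, respectively,

$$t_{n+1}^2\|h_{n+1}\|^2=t_n^2\|h_n\|^2+\mathcal O(nD_n),\qquad t_{n+1}^2\|\dot x_{n+1}\|^2\le t_n^2\|\dot x_n\|^2+\mathcal O(nD_n).$$

Hence $t_{n+1}^2D_{n+1}\le t_n^2D_n+\mathcal O(nD_n)$. The errors are summable, so the nonnegative sequence $(t_n^2D_n)$ converges. A positive limit would contradict $\sum_nnD_n<\infty$. □

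### 3.2 Asymptotic convergence and main results

#### 3.2.1 The general statement

**Theorem 1** *Let $A:\mathcal H\to2^{\mathcal H}$ be maximally monotone with $S=A^{-1}(0)\ne\emptyset$. Let $\lambda,k_0,b,\bar c>0$ and $a,c\ge0$, and suppose that $a_2>b$ and $a_1>b+a+a_2$. Then, for any starting points, the sequences $(x_n)$ and $(z_n)$ generated by CRIPA converge weakly to the same point of $S$, and*

$$\|\dot x_{n+1}\|=o(n^{-1}),\qquad\sum_nn\|\dot x_{n+1}\|^2<\infty, \tag{3.2a}$$

$$\|A_\lambda(x_n)\|=o\big((nk_n)^{-1}\big),\qquad\sum_nnk_n^2\|A_\lambda(x_n)\|^2<\infty, \tag{3.2b}$$

$$\sum_nn^2\|\dot x_{n+1}-\dot x_n\|^2<\infty,\qquad\sum_nn^2k_n^2\|A_\lambda(x_{n+1})-A_\lambda(x_n)\|^2<\infty, \tag{3.2c}$$

$$\sum_nk_n\langle A_\lambda(x_n),x_n-q\rangle<\infty\quad\text{for every }q\in S. \tag{3.2d}$$

The Appendix deduces this from Lemma 3. In [8, Theorem 1], the second series in (3.2c) has the weight $n^2k_n$. That estimate follows from ours, since $k_n\ge k_0$.

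**Remark 2** The condition $a_2>b$ cannot be relaxed to $a_2\ge b$; see [3] for the analogous fact in continuous time. Take $a_2=b=1$, $a_1>2+a$, $\mathcal H=\mathbb R$, $A=I$, $q=0$ and $z_{-1}=x_{-1}=x_0=1$. Then $\beta=0$, so (2.1b) gives $\alpha x_{n-1}+t_nh_n=\alpha>0$ for all $n\ge1$. The conclusions of Theorem 1 would force the left-hand side to tend to zero.

#### 3.2.2 Explicit rates

Put $\rho=a/b$. Since $\log\big(1+\frac a{bn+c}\big)=\frac\rho n+\mathcal O(n^{-2})$, the sequence $(k_n/n^\rho)$ has a finite positive limit. This gives the following consequence, which together with Theorem 1 contains Theorems 2 and 3 of [8].

**Corollary 1** *Under the assumptions of Theorem 1, estimates (3.2b)–(3.2d) hold with $k_n$ replaced by $n^\rho$. In particular, $\|A_\lambda(x_n)\|=o(n^{-1-\rho})$.*

## 4 CRIPA for convex minimization

Let $f_\lambda(x)=\min_\xi\{f(\xi)+\frac1{2\lambda}\|x-\xi\|^2\}$ denote the Moreau envelope of $f$. Rates for its values follow as in [8, Sect. 4].

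**Corollary 2** *Let $f:\mathcal H\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, and suppose that it has a minimizer. Apply CRIPA to $A=\partial f$ with parameters as in Theorem 1. Then*

$$f_\lambda(x_n)-\min f=o(n^{-1-\rho}),\qquad\sum_nn^\rho\big(f_\lambda(x_n)-\min f\big)<\infty.$$

*Proof* The envelope is convex and differentiable, with $\nabla f_\lambda=A_\lambda$ and $f_\lambda(q)=\min f_\lambda=\min f$ for $q\in S$. Therefore

$$0\le f_\lambda(x_n)-\min f\le\langle A_\lambda(x_n),x_n-q\rangle.$$

The claims follow from Corollary 1 and the boundedness of $(x_n)$. □

## Appendix

### Proof of Theorem 1

**(a) The estimates.** By (2.3) and Lemma 3, each of $\|\dot x_n\|$, $\|h_n\|$ and $\|u_n\|$ is $o(n^{-1})$, and its square is summable with weight $n$. This gives (3.2a). Since $k_n\le(1+a)k_{n-1}$, identity (2.1a) then gives (3.2b), and the second series in (3.1) gives (3.2d).

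The third series in (3.1) is the second estimate of (3.2c). For the first, rewrite (2.1c) as

$$t_{n+1}(\dot x_{n+1}-\dot x_n)=-t_{n+1}\delta_n-a_1\dot x_n-s_nu_n.$$

Each term on the right is square summable.

**(b) Weak convergence.** Let $q\in S$. Since $(\mathcal E_n)$ converges and $t_n\dot x_n\to0$, the sequence $(\|y_n\|)$ converges. As $y_n-\alpha(x_{n-1}-q)=t_nh_n\to0$ and $\alpha>0$, the sequence $(\|x_n-q\|)$ converges too.

By (3.2b) and $k_n\ge k_0$, we have $A_\lambda(x_n)\to0$. Since $A_\lambda(x_n)\in A(x_n-\lambda A_\lambda(x_n))$, fact (F2) shows that every weak sequential cluster point of $(x_n)$ lies in $S$. By (F3), $(x_n)$ converges weakly to a point of $S$. Finally, $z_n-x_n=h_{n+1}\to0$, so $(z_n)$ has the same weak limit. □
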